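\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Super approximation at the minimum width]{Super Approximation of High-Dimensional Continuous Functions at the Minimum Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

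\begin{abstract}
Maiti, Michelle, and Yang \cite{MMY24} recently showed that every function in $C([a,b]^d)$ can be approximated arbitrarily well by evaluating two networks of fixed size, with widths $36(2d+1)$ and $36$, many times. They also showed that no network of width below $d$ has this super approximation property. How narrow can a single standard network with a continuous activation function be, if its depth may not grow with the accuracy? We give an elementary activation function, which is analytic, strictly increasing, and sigmoidal, whose networks of width $d+1$ and depth $\bo(\log d)$ are dense in $C([a,b]^d)$. Width $d$ fails for every continuous nondecreasing activation function even at unlimited depth, so within this class fixing the depth costs no width at all. For the elementary universal activation function used in \cite{MMY24}, we obtain width $d+2$ at depth $\bo(d\log d)$ and width $2d$ at depth $\bo(\log d)$. The proof obtains all inner sums of a Kolmogorov-type superposition as values of one rational function, and computes this function in neurons that are storing the input at the same time.
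\end{abstract}

\maketitle

\section{Introduction}

The classical universal approximation theorems \cite{C89,HSW89} reach a smaller error by using a larger network. Two later lines of research ask how much of this growth can be avoided. One fixes the whole architecture and changes only the weights. The other makes the width as small as possible and lets the depth grow.

The first line begins with Maiorov and Pinkus \cite{MP99}. They proved that there is an analytic, strictly increasing, sigmoidal activation function for which one architecture is dense in $C([a,b]^d)$. This is called the super approximation property. Their activation function has no closed form. Explicit ones were found by Yarotsky \cite{Y21} and by Shen, Yang, and Zhang \cite{SYZ22}, whose elementary universal activation function (EUAF) works with width $36d(2d+1)$ and depth $11$. If discontinuous activation functions are admitted, $d+1$ neurons in total are enough \cite{CWW26}. For continuous activation functions and the uniform norm, the constructions surveyed in \cite[Table 1]{CWW26} all use on the order of $d^2$ neurons.

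In the second line, Hanin and Sellke \cite{HS18} proved that the minimum width of ReLU networks for $C([a,b]^d)$ is $d+1$. Johnson \cite{J19} extended the lower bound to activation functions that can be approximated by injective ones. With $m$ outputs, width $d+m+2$ suffices for a large class of activation functions \cite{KL20}, and width $\max\{2d+1,m\}$ suffices for the leaky ReLU \cite{H23}. Further results can be found in \cite{C23,CW26,LDJC23,PYLS21}. The upper bounds just quoted need a depth that tends to infinity as the error tends to zero.

Our starting point is the paper of Maiti, Michelle, and Yang \cite{MMY24}, which sets the two lines side by side. By a variant of the Kolmogorov Superposition Theorem (KST), they obtain the super approximation property with $\bo(d)$ distinct parameters. Their construction reuses an EUAF network of width $36(2d+1)$ once for each input coordinate. They also prove that every activation function needs width at least $d$. One can narrow such a construction by evaluating its univariate pieces one after another, as in the register model of \cite{KL20}. This needs spare neurons for the partial results and depth of order $d^2$. We ask whether the minimum width itself is compatible with a small fixed depth.

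We show that it is. Let
\begin{equation}\label{rho}
\varrho(x):=\arctan\left(x+\frac{\arcsin(\tanh x\,\sin x)}{2(1+x^2)^{1/4}}\right).
\end{equation}
This elementary function has the three properties of the activation function in \cite{MP99}. Our main result, Theorem \ref{thm:main}, implies that for $d\ge2$ the standard $\varrho$ networks of width $d+1$ and depth $\bo(\log d)$ are dense in $C([a,b]^d)$. The width equals the lower bound for continuous nondecreasing activation functions, and it exceeds the lower bound of \cite{MMY24} for arbitrary activation functions by one. The theorem also covers larger widths, vector-valued functions, and the EUAF. Table \ref{tab} lists the scalar cases. For $m\ge 2d+2$ outputs, we attain the minimum width $m$ at a fixed depth as well (Theorem \ref{thm:vector}).

\begin{table}[htbp]
\small
\begin{tabular}{llll}
\hline
 & Activation function & Width & Depth\\
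\hline
\cite{HS18} & ReLU & $d+1$ & grows with the accuracy\\
\cite{CWW26} & discontinuous & $d$ & $2$\\
\cite{SYZ22} & EUAF & $36d(2d+1)$ & $11$\\
\cite{MMY24} & EUAF & $36(2d+1)$ & $5$, evaluated repeatedly\\
\hline
Theorem \ref{thm:main} & $\varrho$ & $d+1$ & $\bo(\log d)$\\
Theorem \ref{thm:main} & $\varrho$ & $\lceil (d+1)^{1+\gamma}\rceil$, $0<\gamma\le1$ & $\bo(1/\gamma)$\\
Theorem \ref{thm:main} & EUAF & $d+2$ & $\bo(d\log d)$\\
Theorem \ref{thm:main} & EUAF & $2d$ & $\bo(\log d)$\\
\hline
\end{tabular}
\medskip
\caption{Networks that are dense in $C([a,b]^d)$ in the uniform norm.}\label{tab}
\end{table}

There are three obstacles. First, the KST involves about $2d^2$ univariate evaluations, which is more than our network has neurons. We choose approximate inner functions for which all inner sums are values of one rational function, and compute it by a product tree, as in fast polynomial arithmetic \cite{BM74}. Second, $d$ of the $d+1$ neurons in a layer are occupied by the input. We borrow occupied neurons by shrinking their contents, computing on top of them, and undoing the computation. This is a continuous analogue of reversible and catalytic computation \cite{BC92,B73,BCKLS14}. Third, a neuron cannot be borrowed while its content is being used, and the target depends on all $d$ inputs. We therefore approximate the target by the median of boundedly many functions, each of which depends on only a small fraction of the coordinates after a change of variables. The shifted grids used throughout go back to Kolmogorov \cite{K57}. The description of narrow networks by coupling maps comes from \cite{H23,LDJC23,T20}.

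Section \ref{sec:prelim} fixes the notation, quotes two known theorems, and proves four lemmas. Section \ref{sec:main} contains the approximation theorems and the matching lower bounds on the width.

\section{Preliminaries}\label{sec:prelim}

A \emph{network} of width $W$ and depth $L$ is a map
\begin{equation}\label{NN}
\phi=\LL_L\circ\Gamma_L\circ\LL_{L-1}\circ\dots\circ\LL_1\circ\Gamma_1\circ\LL_0,
\end{equation}
where each $\LL_\ell$ is affine and each hidden layer $\Gamma_\ell:\R^W\to\R^W$ applies a continuous univariate function to every coordinate. We call $\phi$ a \emph{$\varrho$ network} if all these functions equal $\varrho$, and similarly for other activation functions. Two larger classes appear in the proofs. In a \emph{free network} every neuron has its own continuous function. In a \emph{monotone network} every neuron has its own continuous nondecreasing function. Networks of depth $0$ are affine maps. We write $\|\cdot\|$ for the maximum norm and $\log$ for the logarithm to base $2$.

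A map is a \emph{limit} of a family of maps if the family approximates it uniformly on every compact subset of its domain. A limit of limits is a limit. Adjacent affine maps can be merged, so if two maps are limits of networks of width $W$ and depths $L$ and $L'$, then their composition is a limit of networks of width $W$ and depth $L+L'$. For every activation function used below, the identity is a limit of single neurons, obtained by rescaling at a point with nonzero derivative. Hence widths and depths can always be increased, and we state only upper bounds for them.

Let $\tau(x)$ be the distance from $x$ to $2\Z$, and let $x_\pm:=(|x|\pm x)/2$. The EUAF of \cite{SYZ22} equals $\tau(x)$ for $x\ge0$ and $x/(1+|x|)$ for $x<0$. Thus it can be written as
\begin{equation}\label{EUAF}
\sigma(x)=\tau(x_+)+\frac{1}{1+x_-}-1 .
\end{equation}
The function in \eqref{rho} is $\varrho(x)=\arctan(x+p(x)q(x))$, where
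\[
p(x):=\tfrac12(1+x^2)^{-1/4},\qquad q(x):=\arcsin(\tanh x\,\sin x).
\]
It is real analytic because $|\tanh x\,\sin x|<1$, and it tends to $\pm\pi/2$ at $\pm\infty$. The Cauchy--Schwarz inequality gives
\[
|q'(x)|=\frac{|\sech^2x\,\sin x+\tanh x\,\cos x|}{\sqrt{\sech^2x\,\sin^2x+\cos^2x}}\le1 .
\]
Since $|p'|\le1/8$, we get $|(pq)'|\le1/2+\pi/16<1$. Therefore $\varrho'>0$.

We use two known results. The first is needed only for a bounded number of variables.

\begin{theorem}[\cite{K57}]\label{KST}
For every $f\in C([0,1]^n)$ there are continuous univariate functions $g_i$ and $h_{ij}$ such that
\[
f(\bx)=\sum_{i=1}^{2n+1}g_i\Big(\sum_{j=1}^nh_{ij}(x_j)\Big)\quad\text{for all }\bx\in[0,1]^n .
\]
\end{theorem}

In particular, by the Tietze extension theorem, a continuous function on a compact subset of $\R^3$ agrees with a free network of width $21$ and depth $2$.

\begin{theorem}[{\cite[Theorem 6]{SYZ22}}]\label{EUAF1D}
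The EUAF networks of width $36$ and depth $5$ are dense in $C([a,b])$.
\end{theorem}

Our first lemma reduces everything to monotone networks. Part (i) uses no additional width.

\begin{lemma}\label{lem:sim}
There is an absolute constant $c_0$ such that every monotone network of width $W\ge3$ and depth $L$ is
\begin{itemize}
\item[(i)] a limit of $\varrho$ networks of width $W$ and depth $c_0L$, and
\item[(ii)] for each integer $k\ge1$, a limit of EUAF networks of width $W+k$ and depth $c_0\lceil W/k\rceil L$.
\end{itemize}
\end{lemma}

\begin{proof}
We first work in $\R^3$ with coordinates $(y,z,w)$. The notation $z\leftarrow e$ stands for the map that replaces $z$ by $e$ and keeps the other coordinates. Consider the two \emph{moves}
\[
y\leftarrow1/y\quad(\text{defined for }y>0),\qquad z\leftarrow z+\tau(y).
\]
A map has \emph{cost} at most $c$ if, on each compact set, it is a uniform limit of compositions of affine maps and at most $c$ moves, these compositions being defined on that set. Costs add under composition, and a bound on the cost passes to limits. Permuting the coordinates costs nothing.

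\emph{Step 1: the maps $z\leftarrow z+g(y)$, with $g\in C(\R)$, have bounded cost.}
Let $c(g)$ be the least cost of this map. It is zero for affine $g$, and $c(\alpha g+\beta h)\le c(g)+c(h)$ for real $\alpha,\beta$. For $\delta>0$, perform
\[
w\leftarrow g(y)+\delta w,\qquad z\leftarrow z+\tau(w),\qquad w\leftarrow(w-g(y))/\delta .
\]
This restores $w$ and adds $\tau(g(y)+\delta w)$ to $z$. Letting $\delta\to0$ gives $c(\tau\circ g)\le2c(g)+1$. Since $A\tau(g/A)\to|g|$ as $A\to\infty$, also $c(|g|)\le2c(g)+1$. If $g>0$, we may replace the middle operation by
\[
w\leftarrow1/w,\qquad z\leftarrow z+w,\qquad w\leftarrow1/w .
\]
On a given compact set this is defined for all small $\delta$, so $c(1/g)\le2c(g)+2$. By \eqref{EUAF}, $c(\sigma\circ g)$ is bounded in terms of $c(g)$ alone. Induction over the layers gives an absolute constant $c_*$ such that $c(g)\le c_*$ for every EUAF network $g$ of width $36$ and depth $5$. By Theorem \ref{EUAF1D}, the same bound holds for every $g\in C(\R)$.

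\emph{Step 2: the maps $y\leftarrow h(y)$, with $h$ continuous and nondecreasing, have bounded cost.}
After mollifying $h$ and adding a small multiple of the identity, we may assume that $h$ is a $C^1$ bijection of $\R$ with $h'>0$. Perform
\[
z\leftarrow h(y)+\delta z,\qquad y\leftarrow(h^{-1}(z)-y)/\delta,
\]
and exchange $y$ and $z$. As $\delta\to0$, the resulting map tends to
\begin{equation}\label{lift}
(y,z,w)\mapsto(h(y),\,z/h'(y),\,w).
\end{equation}
To repair the second coordinate, let $s:=(h'\circ h^{-1})^{-1/2}$ and perform
\[
z\leftarrow s(y)-\delta z,\qquad z\leftarrow1/z,\qquad z\leftarrow(z-1/s(y))/\delta .
\]
As $\delta\to0$, this tends to $z\leftarrow z/s(y)^2$. Applying it after \eqref{lift} gives $y\leftarrow h(y)$, at a total cost of at most $4c_*+1$.

\emph{Step 3: each move takes one hidden layer.}
Coordinates that a move does not change are carried by one neuron each. For the EUAF, on any compact set where the move is defined and for all large integers $A$, we have
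\[
1/y=A\big(\sigma(1-Ay)+1\big),\qquad\tau(y)=\sigma(y+2A).
\]
So each move is a limit of EUAF networks of width $4$ and depth $1$.

For $\varrho$, the function $pq$ is bounded, and hence $A(\pi/2-\varrho(Ay))\to1/y$ on $y>0$ as $A\to\infty$. For the second move, let $A\to\infty$ through multiples of $2\pi$ and put $\delta:=p(A)$. Uniformly for $t$ in a bounded set,
\begin{gather*}
p(A+t)q(A+t)=\delta\arcsin(\sin t)+o(\delta),\\
(1+A^2)\big(\arctan(A+t)-\arctan A\big)=t+\bo(1/A).
\end{gather*}
As $1/A=o(\delta)$, it follows that
\[
\psi_A(t):=(1+A^2)\big(\varrho(A+t)-\arctan A\big)=t+\delta\arcsin(\sin t)+o(\delta).
\]
Consequently
\[
\frac{\psi_A(y+\delta z)-y}{\delta}\longrightarrow z+\arcsin(\sin y).
\]
This takes one neuron for $\psi_A$ and two neurons that carry $y$ and $w$ with error $o(\delta)$. Finally, $\tau(y)=\frac12+\frac1\pi\arcsin(\sin(\pi y-\frac\pi2))$. So each move is a limit of $\varrho$ networks of width $3$ and depth $1$.

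\emph{Step 4.} A hidden layer of a monotone network consists of $W$ maps $y_i\leftarrow h_i(y_i)$. By Step 2, each of them can be carried out with the help of any two other coordinates, which are left unchanged. Disjoint triples of coordinates can be treated in parallel. With $\varrho$ we treat $\lfloor W/3\rfloor$ triples at a time and finish in at most $5$ rounds. With the EUAF and $k$ additional neurons we treat $\min\{k,\lfloor W/3\rfloor\}$ triples at a time and finish in at most $5\lceil W/k\rceil$ rounds. Thus $c_0=5(4c_*+1)$ works.
\end{proof}

The next two lemmas give free networks of linear width and logarithmic depth. For $K>1$, define
\[
\kappa(t):=\frac1{1+K^{-t}} .
\]

\begin{lemma}\label{lem:sum}
Let $n\ge1$ and $B\ge2$ be integers and let $s_1,\dots,s_n\in\R$. On every compact subset of $\R^{2n}$, the map
\[
(v_1,\dots,v_n,\theta_1,\dots,\theta_n)\mapsto\Big(\sum_{j=1}^nv_j\,\kappa(s_i-\theta_j)\Big)_{i=1}^n
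\]
agrees with a free network of width $\bo(Bn)$ and depth $\bo(1+\log_Bn)$. The implied constants are absolute.
\end{lemma}

\begin{proof}
One layer computes $r_j:=K^{\theta_j}>0$. For $J\subseteq\{1,\dots,n\}$, define the polynomials
\[
Q_J(s):=\prod_{j\in J}(s+r_j),\qquad P_J(s):=Q_J(s)\sum_{j\in J}\frac{v_j}{s+r_j},
\]
which have degree at most $|J|$. For $J=\{1,\dots,n\}$, the $i$th required sum is the value of $sP_J(s)/Q_J(s)$ at $s=K^{s_i}$.

At level $\ell=0,\dots,\lceil\log_Bn\rceil$, cut $\{1,\dots,n\}$ into consecutive blocks of length $B^\ell$, the last one possibly shorter. We compute the coefficients of $P_J$ and $Q_J$ for all blocks $J$, level by level. At level $0$ they are already available. A block $J$ of level $\ell+1$ is the union of at most $B$ blocks $I$ of level $\ell$, and for $s>0$,
\begin{equation}\label{merge}
Q_J(s)=\exp\Big(\sum_I\ln Q_I(s)\Big),\qquad P_J(s)=Q_J(s)\sum_I\frac{P_I(s)}{Q_I(s)} .
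\end{equation}
We use \eqref{merge} at $s=1,\dots,|J|+1$. The values of $P_I$ and $Q_I$ at these points are linear in their coefficients. The coefficients of $P_J$ and $Q_J$ are linear in their values at these points. The numbers $Q_I(s)$ stay in a compact subset of $(0,\infty)$, so by Theorem \ref{KST} every logarithm, exponential, product, and quotient takes a bounded number of neurons and layers. One level therefore takes bounded depth and width $\bo(\sum_JB(|J|+1))=\bo(Bn)$. After the last level, we evaluate the two polynomials at the points $K^{s_i}$ and divide.
\end{proof}

\begin{lemma}\label{lem:wide}
There is an absolute integer $c_1\ge1$ such that, for all integers $n\ge1$ and $B\ge2$, every continuous map $F:\R^n\to\R^n$ is a limit of free networks of width $c_1Bn$ and depth $c_1(1+\log_Bn)$.
\end{lemma}

\begin{proof}
By an affine change of variables, it suffices to approximate $F=(F_1,\dots,F_n)$ on $[0,1]^n$. Fix $\epsilon>0$. Choose an integer $N\ge1$ such that $\|F(\bx)-F(\bx')\|\le\epsilon$ whenever $\bx,\bx'\in[0,1]^n$ and $\|\bx-\bx'\|\le1/N$. Put $M:=7n$ and $\lambda_j:=(N+1)^{j-1}$.

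\emph{Step 1: encoding the input.}
Define continuous functions $\alpha,\beta,\theta$ on $[0,1]$ as follows. On $[l/N,(l+1)/N]$, where $0\le l<N$, the point $(\alpha,\beta,\theta)$ runs along the polygon with vertices
\[
(l,0,M+1),\quad(l,1,M+1),\quad(l,1,0),\quad(l+1,0,0),\quad(l+1,0,M+1).
\]
Inspecting the four edges shows that, for $\xi$ in this interval and $1\le i\le M$,
\begin{equation}\label{stair}
\alpha(\xi)+\beta(\xi)\mathbf 1_{\{i>\theta(\xi)\}}\in\{l,l+1\}.
\end{equation}
For $\bx\in[0,1]^n$ and $i=1,\dots,M$, write $\theta_j:=\theta(x_j)$ and set
\begin{align*}
u_i&:=\sum_{j=1}^n\lambda_j\big(\alpha(x_j)+\beta(x_j)\kappa(i-\theta_j)\big),\\
e_i&:=\sum_{j=1}^n\big(\kappa(i+1-\theta_j)-\kappa(i-1-\theta_j)\big).
\end{align*}
Call $i$ \emph{clean} if $|i-\theta_j|\ge1/2$ for all $j$. We have
\begin{equation}\label{kappa}
|\kappa(t)-\mathbf 1_{\{t>0\}}|\le K^{-1/2}\quad\text{for }|t|\ge1/2 .
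\end{equation}
Take $K\ge9(\sum_j\lambda_j)^2$. By \eqref{stair} and \eqref{kappa}, for every clean $i$ there is $\mathbf l\in\{0,\dots,N\}^n$ with
\begin{equation}\label{code}
\Big|u_i-\sum_j\lambda_jl_j\Big|\le\frac13,\qquad\|\mathbf l/N-\bx\|\le\frac1N .
\end{equation}
The integers $\sum_j\lambda_jl_j$ are distinct for distinct $\mathbf l$. So there is $G\in C(\R^2)$ such that $G(u,t)=F_t(\mathbf l/N)$ whenever $|u-\sum_j\lambda_jl_j|\le1/3$ and $t\in\{1,\dots,n\}$. By \eqref{code},
\begin{equation}\label{decode}
|G(u_i,t)-F_t(\bx)|\le\epsilon\quad\text{for all clean }i\text{ and all }t\in\{1,\dots,n\}.
\end{equation}

\emph{Step 2: recognizing clean indices.}
Let $\chi_i:=\max\{1-2e_i,0\}\in[0,1]$. If $i$ is not clean, then $e_i\ge\kappa(1/2)-\kappa(-1/2)\ge1/2$, because $K\ge9$. Hence $\chi_i=0$. Telescoping gives $\sum_ie_i\le2n$, and therefore $\sum_i\chi_i\ge M-4n=3n$.

\emph{Step 3: sharing the outputs among the clean indices.}
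Let $V_0:=0$ and $V_i:=\chi_1+\dots+\chi_i$. The intervals $[V_{i-1},V_i]$ have length at most $1$, have disjoint interiors, and cover $[0,3n]$. Let $\omega_i$ be the length of
\[
[V_{i-1},V_i]\cap\bigcup_{t=1}^n[3t-1,3t].
\]
Choose $\Lambda\in C(\R)$ with $\Lambda=t$ on $[3t-1,3t+1]$ for $t=1,\dots,n$, and put $t_i:=\Lambda(V_i)$. If $\omega_i>0$, then $i$ is clean, $[V_{i-1},V_i]$ meets exactly one of the intervals $[3t-1,3t]$, and $t_i$ is this value of $t$. It follows that $\sum_{i:\,t_i=t}\omega_i=1$ for $t=1,\dots,n$. With $v_i:=\omega_iG(u_i,t_i)$, we obtain from \eqref{decode} that
\[
\Big|\sum_{i:\,t_i=t}v_i-F_t(\bx)\Big|\le\epsilon .
\]
Define the $t$th output by
\[
\phi_t(\bx):=\sum_{i=1}^Mv_i\big(\kappa(t+\tfrac12-t_i)-\kappa(t-\tfrac12-t_i)\big).
\]
By \eqref{kappa}, it differs from $\sum_{i:\,t_i=t}v_i$ by at most
\[
2K^{-1/2}\sum_i|v_i|\le2K^{-1/2}\,n\max_{[0,1]^n}\|F\| .
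\]
For large $K$, we conclude that $|\phi_t(\bx)-F_t(\bx)|\le2\epsilon$ for all $t$ and $\bx$.

It remains to count. Apart from affine maps and $\bo(n)$ univariate functions, the vectors $(u_i)$, $(e_i)$, and $(\phi_t)$ require a bounded number of applications of Lemma \ref{lem:sum}, each of size $\bo(n)$. Each $v_i$ is a continuous function of $(u_i,V_{i-1},V_i)$, so it takes boundedly many neurons by Theorem \ref{KST}. This gives the stated width and depth.
\end{proof}

Adding dummy inputs and outputs extends Lemma \ref{lem:wide} to maps with at most $n$ inputs and at most $n$ outputs.

The last lemma lets us run a free network in neurons that already hold data. Split the coordinates of $\R^W$ into two groups, $\bx\in\R^{W-m}$ and $\bt\in\R^m$, where $1\le m<W$. For a continuous map $P:\R^{W-m}\to\R^m$, the \emph{shear} by $P$ is
\[
(\bx,\bt)\mapsto(\bx,\bt+P(\bx)).
\]
Let $D(P)$ be the least $L$ such that this shear is a limit of monotone networks of width $W$ and depth $L$, with $D(P)=\infty$ if there is none.

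\begin{lemma}\label{lem:shear}
The following statements hold.
\begin{itemize}
\item[(a)] $D(P)=0$ for affine $P$, and $D(\alpha P+\beta Q)\le D(P)+D(Q)$ for real $\alpha,\beta$. A bound on $D(P)$ passes to limits and is preserved by invertible affine changes of $\bx$.
\item[(b)] If $\Gamma:\R^m\to\R^m$ applies a continuous function to each coordinate, then $D(\Gamma\circ P)\le2D(P)+1$.
\item[(c)] Suppose that $P$ depends on at most $w$ coordinates of $\bx$ and, as a function of these, is a limit of free networks of width $w$ and depth $L$. If $2w\le W-m$, then $D(P)\le2L$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by composing shears and conjugating them with affine maps.

For (b), we may assume by (a) that $\Gamma$ is Lipschitz. For small $\delta>0$, the map $\mathrm{id}+\delta\Gamma$ is then a hidden layer of a monotone network. The sequence
\[
\bt\leftarrow P(\bx)+\delta\bt,\qquad\bt\leftarrow\bt+\delta\Gamma(\bt),\qquad\bt\leftarrow(\bt-P(\bx))/\delta
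\]
takes depth $2D(P)+1$ and adds $\Gamma(P(\bx)+\delta\bt)$ to $\bt$. Let $\delta\to0$.

For (c), write $\bx=(\bu,\bv,\bx')$ with $\bu,\bv\in\R^w$, so that $P$ depends only on $\bu$. We may assume that $P$ is a free network of the form \eqref{NN} with input $\bu$. For $\delta>0$ and $1\le\ell\le L$, let $\Phi_\ell$ fix $\bx'$ and $\bt$ and act on the remaining coordinates by
\[
\Phi_\ell(\bu,\bv):=\big(\Gamma_\ell(\LL_{\ell-1}\bu)+\delta\bv,\ \bu\big).
\]
This is a bijection, with
\[
\Phi_\ell^{-1}(\bu,\bv)=\big(\bv,\ (\bu-\Gamma_\ell(\LL_{\ell-1}\bv))/\delta\big).
\]
Up to affine maps, both are shears by $\pm\Gamma_\ell\circ\LL_{\ell-1}$. By (a) and (b), applied to the corresponding splitting, both are limits of monotone networks of depth $1$. Now apply $\Phi_1,\dots,\Phi_L$, then the affine map $\bt\leftarrow\bt+\LL_L\bu$, and then $\Phi_L^{-1},\dots,\Phi_1^{-1}$. This restores $\bx$ exactly. Hence it is the shear by a map $P_\delta$, and $D(P_\delta)\le2L$. The formula for $P_\delta(\bx)$ involves only $\Phi_1,\dots,\Phi_L$ and $\LL_L$. It is therefore jointly continuous in $\bx$ and $\delta\ge0$, and $P_0=P$. Let $\delta\to0$.
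\end{proof}

\section{Main results}\label{sec:main}

Our main theorem is the following. The architectures in it depend neither on the target function nor on the accuracy.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge2$ and $m\ge1$, each of the following families is dense in $C([a,b]^d,\R^m)$ in the uniform norm:
\begin{itemize}
\item[(i)] for any integer $W\ge d+m$, the $\varrho$ networks of width $W$ and depth
\[
\left\lceil\frac{C\log W}{\log\big(2W/(d+m)\big)}\right\rceil;
\]
\item[(ii)] for any integer $k\ge1$, the EUAF networks of width $d+m+k$ and depth
\[
\big\lceil C\,\lceil(d+m)/k\rceil\log(d+m)\big\rceil .
\]
\end{itemize}
In particular, the $\varrho$ networks of width $d+1$ and depth $\lceil C\log(d+1)\rceil$ are dense in $C([a,b]^d)$.
\end{theorem}

Lemmas \ref{lem:wide} and \ref{lem:shear}(c) handle shears that involve a small fraction of the coordinates. The main step is to remove this restriction.

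\begin{proposition}\label{prop:shear}
There is an absolute constant $c_2$ such that $D(P)\le c_2\log W$ for all $1\le m<W$ and all continuous $P:\R^{W-m}\to\R^m$.
\end{proposition}

\begin{proof}
Put $c:=4c_1+1$. Suppose first that $W<c$. By Theorem \ref{KST}, on any cube $P$ is obtained from affine maps by a bounded number of additions and coordinatewise functions. So $D(P)$ is bounded by Lemma \ref{lem:shear}(a) and (b).

Now let $W\ge c$ and $n:=\lfloor W/c\rfloor$, so that $cn\le W<2cn$. Call a shear of $\R^W$ \emph{small} if it changes at most $n$ coordinates, by a function of at most $n$ other coordinates. Since $4c_1n\le W-n$, Lemma \ref{lem:wide} with $B=2$ and Lemma \ref{lem:shear}(c) show that
\begin{equation}\label{small}
\text{every small shear takes depth at most }2c_1(1+\log n).
\end{equation}

The shear by $P$ is a composition of at most $2c$ shears that change at most $n$ coordinates each. We may therefore assume that $m\le n$. Write $d:=W-m$, so that $n<d<2cn$. By Lemma \ref{lem:shear}(a), it suffices to find, for every $\epsilon>0$, a map $\tilde P$ with $D(\tilde P)=\bo(\log W)$ and $\|\tilde P-P\|\le\epsilon$ on $[0,1]^d$. Choose an integer $N\ge1$ such that
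\begin{equation}\label{modulus}
\|P(\bx)-P(\bx')\|\le\epsilon\quad\text{whenever }\bx\in[0,1]^d\text{ and }\|\bx-\bx'\|\le2/N .
\end{equation}

\emph{Step 1: packing $d$ coordinates into $n$.}
Put $R:=8c+1$ and $M:=Rn$. For $\nu=1,\dots,M$, let $h_\nu:\R\to[0,N]$ be the continuous nondecreasing function that rises linearly from $l$ to $l+1$ on
\[
\left[\frac lN+\frac{\nu-1}{MN},\ \frac lN+\frac{\nu}{MN}\right],\qquad l=0,\dots,N-1,
\]
and is locally constant elsewhere. For $\xi\in[0,1]$, we have $|h_\nu(\xi)-N\xi|\le1$ for all $\nu$, and $h_\nu(\xi)$ is an integer for all but at most one $\nu$. For $r=1,\dots,R$, define $\by^r:\R^d\to\R^n$ by
\begin{equation}\label{pack}
y^r_i(\bx):=h_\nu(x_i)+\sum_{j=n+1}^d(N+1)^{n-j}h_\nu(x_j),\qquad\text{where }\nu=(r-1)n+i .
\end{equation}
The sum over $j$ lies in $[0,1)$. Hence, for $\bx\in[0,1]^d$,
\begin{equation}\label{own}
|y_i^r(\bx)/N-x_i|\le2/N\quad\text{for all }r\text{ and all }i\le n .
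\end{equation}

Call $\nu$ \emph{good} for $\bx\in[0,1]^d$ if $h_\nu(x_1),\dots,h_\nu(x_d)$ are all integers. At most $d$ values of $\nu$ are not good. If $\nu=(r-1)n+i$ is good, then $y_i^r(\bx)$ belongs to a fixed finite set, and its digits after the point in base $N+1$ are $h_\nu(x_{n+1}),\dots,h_\nu(x_d)$. Interpolating on this finite set, we get a continuous map $E:\R\to\R^{d-n}$, independent of $\bx$, such that
\begin{equation}\label{others}
\|E(y_i^r(\bx))-(x_{n+1},\dots,x_d)\|\le1/N\quad\text{whenever }(r-1)n+i\text{ is good for }\bx .
\end{equation}

\emph{Step 2: two medians.}
The median of $s$ numbers is the $\lceil s/2\rceil$th smallest of them, and medians of vectors are taken coordinatewise. The median is continuous. If more than half of the numbers lie in an interval, so does their median. Define
\[
F(\by):=P\Big(\by/N,\ \med_{1\le i\le n}E(y_i)\Big)\quad(\by\in\R^n),\qquad
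\tilde P(\bx):=\med_{1\le r\le R}F(\by^r(\bx)).
\]
Fix $\bx\in[0,1]^d$. If more than half of the indices $(r-1)n+1,\dots,rn$ are good, then \eqref{modulus}, \eqref{own}, and \eqref{others} give $\|F(\by^r(\bx))-P(\bx)\|\le\epsilon$. The number of $r$ for which this condition fails is at most $2d/n<4c<R/2$. Hence $\|\tilde P(\bx)-P(\bx)\|\le\epsilon$.

\emph{Step 3: the depth.}
Fix $r$ and $\delta>0$. Let $\Phi:\R^W\to\R^W$ replace $x_i$ by $y_i^r(\bx)+\delta x_i$ for $i\le n$ and keep all other coordinates. By \eqref{pack}, $\Phi$ consists of the layer
\[
x_i\leftarrow h_{(r-1)n+i}(x_i)+\delta x_i\qquad(i\le n),
\]
followed by at most $2c$ small shears, one for each group of at most $n$ indices $j>n$. The functions in this layer are increasing bijections of $\R$, so its inverse is again a hidden layer of a monotone network. The inverse of a small shear is a small shear. By \eqref{small}, both $\Phi$ and $\Phi^{-1}$ take depth $\bo(\log W)$.

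Apply $\Phi$, then the small shear $\bt\leftarrow\bt+F(x_1,\dots,x_n)$, and then $\Phi^{-1}$. The result is the shear by
\[
\bx\mapsto F\big(\by^r(\bx)+\delta(x_1,\dots,x_n)\big).
\]
Letting $\delta\to0$, we get $D(F\circ\by^r)=\bo(\log W)$.

Finally, the median of $R$ numbers is a fixed expression in maxima and minima, and hence in linear combinations and absolute values. Since $R$ is an absolute constant, a bounded number of applications of Lemma \ref{lem:shear}(a) and (b) gives $D(\tilde P)=\bo(\log W)$. All implied constants are absolute.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Extend $f\in C([a,b]^d,\R^m)$ continuously to $\R^d$, and put $n:=d+m\ge3$. The map $f$ is the composition of $\bx\mapsto(\bx,\mathbf 0)$, the shear of $\R^n$ by $f$, and the projection onto the last $m$ coordinates. By Proposition \ref{prop:shear}, $f$ is a limit of monotone networks of width $n$ and depth $c_2\log n$. Lemma \ref{lem:sim} now gives (ii). It also gives (i) when $W<(4c_1+1)n$, since $\log(2W/n)$ is then bounded above by an absolute constant.

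If $W\ge(4c_1+1)n$, let $B:=\lfloor(W-n)/(2c_1n)\rfloor\ge2$. Then $2c_1Bn\le W-m$. By Lemmas \ref{lem:wide} and \ref{lem:shear}(c), $f$ is a limit of monotone networks of width $W$ and depth
\[
2c_1(1+\log_Bn)\le\frac{2c_1\log W}{\log B}.
\]
We have $2W/n\le7c_1B$, so $\log(2W/n)\le(1+\log(7c_1))\log B$. Lemma \ref{lem:sim}(i) completes the proof.
\end{proof}

\begin{remark}\label{rem:general}
Up to two neurons, the width in Theorem \ref{thm:main} does not depend on the choice of activation function. Let $\psi$ be continuous, with a nonzero derivative at some point, and suppose that the $\psi$ networks of some fixed size are dense in $C([0,1])$. One additional neuron performs the move $z\leftarrow z+\psi(y)$. As in Step 1 of Lemma \ref{lem:sim}, boundedly many of these moves approximate $z\leftarrow z+g(y)$ for every $g\in C(\R)$. A second additional coordinate, set to zero, can then receive $h(y)$ and replace $y$. Hence, for $d\ge2$, the $\psi$ networks of width $d+3$ and depth $\bo(d\log d)$ are dense in $C([a,b]^d)$, where the implied constant depends only on $\psi$.
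\end{remark}

When there are many outputs, the input need not be kept until the end, and the width $d+m$ can be lowered.

\begin{theorem}\label{thm:vector}
Let $d\ge2$, $m\ge1$, and $W:=\max\{m,2d+2\}$. The $\varrho$ networks of width $W$ and depth $\lceil C'd\log W\rceil$ are dense in $C([a,b]^d,\R^m)$, where $C'$ is an absolute constant. If $m\ge2d+2$, no smaller width suffices, for any activation function and any depth.
\end{theorem}

\begin{proof}
Let $g_0:\R^d\to\R^W$ be a polynomial map whose first $m$ components are close to the target on $[a,b]^d$. For $\mathbf A\in\R^{W\times d}$, put $g(\bx):=g_0(\bx)+\mathbf A\bx$, with components $g_1,\dots,g_W$. For $j=1,\dots,d$, let $I_j:=\{1,\dots,j-1\}\cup\{d+1,\dots,W\}$, so that $|I_j|\ge d+j+1$. Consider the triples $(\bx,\bx',\mathbf A)$ such that
\[
\bx\ne\bx',\qquad x_i=x_i'\quad(i>j),\qquad g_i(\bx)=g_i(\bx')\quad(i\in I_j).
\]
For fixed $\bx\neq\bx'$, the last equations are independent affine conditions on $\mathbf A$. So these triples form a smooth manifold of dimension $d+j+Wd-|I_j|<Wd$, whose projection to the space of matrices has measure zero. We can therefore choose an arbitrarily small $\mathbf A$ such that, for every $j$, the map
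\begin{equation}\label{inj}
\bx\mapsto\big(g_1(\bx),\dots,g_{j-1}(\bx),x_{j+1},\dots,x_d,g_{d+1}(\bx),\dots,g_W(\bx)\big)
\end{equation}
is injective.

One shear takes $(\bx,\mathbf 0)$ to $(\bx,g_{d+1}(\bx),\dots,g_W(\bx))$. For $j=1,\dots,d$ in turn, we replace $x_j$ by $g_j(\bx)$. At that stage the other coordinates are given by \eqref{inj}. By compactness of $[a,b]^d$ and the Tietze theorem, $g_j(\bx)-x_j$ is a continuous function of them, so the replacement is a shear. After $d+1$ shears we have reached $g(\bx)$. Proposition \ref{prop:shear} and Lemma \ref{lem:sim}(i) give the first assertion.

A network of width less than $m$ takes values in a proper affine subspace of $\R^m$. Such maps cannot approximate a function whose range contains $m+1$ affinely independent points. This gives the second assertion.
\end{proof}

We turn to the lower bound for scalar functions. It is due to Hanin and Sellke \cite{HS18} for the ReLU and to Johnson \cite{J19} in general. We include a short proof, since it shows that Theorem \ref{thm:main} is sharp.

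\begin{theorem}\label{thm:lower}
Let $f\in C([a,b]^d)$ and $\eta>0$. Suppose that there is an interior point $\bx_0$ such that $f\ge f(\bx_0)+2\eta$ on the boundary of $[a,b]^d$. Then every monotone network $\phi$ of width at most $d$, whatever its depth, satisfies $\max_{[a,b]^d}|f-\phi|\ge\eta$.
\end{theorem}

\begin{proof}
We may assume that all hidden layers have $d$ neurons. Suppose that the error is less than $\eta$. It remains so after a small perturbation that adds a positive multiple of the identity to each activation function, makes $\LL_0,\dots,\LL_{L-1}$ invertible, and makes $\LL_L$ nonconstant. Now $\phi$ is a homeomorphism of $\R^d$ followed by a nonconstant affine function. It is thus an open map, and its minimum over $[a,b]^d$ is attained at a boundary point $\bx_1$. This gives
\[
f(\bx_1)-\eta<\phi(\bx_1)\le\phi(\bx_0)<f(\bx_0)+\eta,
\]
which contradicts the assumption on $f$.
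\end{proof}

\begin{example}
Let $f(\bx)=x_1^2+\dots+x_d^2$ on $[-\frac12,\frac12]^d$, with $d\ge2$. Theorem \ref{thm:lower} applies with $\bx_0=\mathbf 0$ and $\eta=1/8$. Every $\varrho$ network of width $d$ therefore has error at least $1/8$, however deep it is. With one more neuron in each layer, depth $\lceil C\log(d+1)\rceil$ gives an arbitrarily small error, for this function and for every other continuous function on the cube.
\end{example}

Theorems \ref{thm:main} and \ref{thm:lower} show that, for $d\ge2$, the least width at which a continuous nondecreasing activation function can have the super approximation property is exactly $d+1$. We have not determined whether the depth must grow like $\log d$ at this width. For the EUAF, Theorem \ref{thm:main} and the lower bound of \cite{MMY24} place the least width in $\{d,d+1,d+2\}$, and its exact value remains open. The constant $C$ produced by our proof is very large, and we give no bound on the weights, which depend on the target function and the accuracy.

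\end{document}
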